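# The Price of Finite Encoder Lookahead in the Vector-valued Witsenhausen Counterexample and in Dirty Paper Coding, with and without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian vector-valued Witsenhausen counterexample in which the encoder sees $d$ future states and the decoder is noncausal. For every fixed estimation cost at which linear control is not optimal in the noncausal problem, the minimum power exceeds its noncausal value by $(\Lambda+o(1))\frac{\ln d}{2d}$ as $d\to\infty$. The constant $\Lambda$ is explicit and is the same with and without channel feedback. Feedback plays a different role when the same system carries a message. The gap to Costa's capacity is $(1+o(1))\frac{\ln d}{2d}$ nats without feedback and $e^{-\Theta(d)}$ with feedback. Thus feedback strictly increases the capacity of the dirty paper channel at every sufficiently large finite lookahead. The converses allow arbitrary encoders with unbounded memory.

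## I. Introduction

Witsenhausen's counterexample [1] shows that linear control can be suboptimal in a linear quadratic Gaussian problem when one controller signals to another through the plant. Lu and Li [2] recently determined the parameters for which this happens in the scalar problem.

Grover and Sahai [3] introduced the vector-valued problem, in which both controllers act on long blocks, and proposed a strategy based on dirty paper coding. Its optimality is due to Grover, Wagner and Sahai [4] at zero estimation cost and to Choudhuri and Mitra [5] in general. This strategy uses the entire future of the state. Zhao, Le Treust and Oechtering studied the opposite extreme of a causal encoder [6]–[8]. In [7] they showed that channel feedback is useless when the decoder is also causal, and that it relaxes the information constraint when the decoder is noncausal. These results leave open how much of the future the encoder needs, and whether feedback can replace it.

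The same questions arise for Costa's channel [9]. The $k$-dimensional lattice strategies of Erez, Shamai and Zamir [10] need only finite lookahead, and lose $O(\ln k/k)$ in rate for good lattices [11]. We know of no earlier converse of this order for general finite-lookahead encoders. For memoryless channels with i.i.d. states, feedback does not increase capacity under causal or noncausal state knowledge [12]. Weissman and El Gamal [13] asked whether it can do so under finite lookahead. Following [14], this was answered positively in [15] for a particular discrete channel with one step of lookahead.

In this paper, we determine the price of a large lookahead $d$ for fixed Gaussian parameters.

| | No feedback | Channel feedback |
|---|---|---|
| Excess power in Witsenhausen's problem, nonlinear regime | $\sim\Lambda\frac{\ln d}{2d}$ | $\sim\Lambda\frac{\ln d}{2d}$ |
| Capacity loss on the dirty paper channel | $\sim\frac{\ln d}{2d}$ | $e^{-\Theta(d)}$ |

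The term $\frac12\ln d$ is familiar from the redundancy of block quantizers [16]. Our main contribution is the converses, in which the encoder need not have blocks, a codebook or a discrete output. A nearly optimal control design must leave the decoder with a nearly Gaussian posterior on the state. It must also let the decoder recover a certain linear combination of state and input. We show that these requirements conflict by about $\frac12\ln d$ nats every $d$ stages, even under feedback.

## II. System Model

The states $X_0^n\sim\mathcal N(0,Q\mathbb I)$ and noises $Z^n\sim\mathcal N(0,N\mathbb I)$ are independent, with $Q,N>0$. At stage $t$,
$$X_{1,t}=X_{0,t}+U_{1,t},\qquad Y_t=X_{1,t}+Z_t .$$
Logarithms are natural, and $\varphi_v$ is the density of $\mathcal N(0,v\mathbb I)$. The blocklength $n$ tends to infinity before $d$ does. Implicit constants may depend on $Q$, $N$ and the fixed cost constraint. All proofs are in the appendices.

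### A. Control with Lookahead, with and without Channel Feedback

**Definition II.1.** A control design with lookahead $d\in\{0,1,\dots,\infty\}$ consists of measurable maps
$$U_{1,t}=f_t\big(\omega,X_0^{\min(t+d,n)}\big),\qquad U_2^n=g(\omega,Y^n),$$
where $\omega$ is a random seed independent of $(X_0^n,Z^n)$. In a design with channel feedback, $f_t$ may also depend on $Y^{t-1}$.

The converses allow the shared seed, and the achieving designs are deterministic.

**Definition II.2.** Let $c_P=\frac1n\sum_tU_{1,t}^2$ and $c_S=\frac1n\sum_t(X_{1,t}-U_{2,t})^2$. The minimum power $P_d(S)$ is the infimum of $\limsup_n\mathbb E c_P$ over sequences of designs with lookahead $d$ and $\limsup_n\mathbb E c_S\le S$. With feedback it is denoted by $P_{d,\mathsf f}(S)$.

The case $d=0$ gives the noncausal-decoder models of [6], [7]. No power is needed when $S\ge QN/(Q+N)$.

**Theorem II.3.** Let $0\le S<QN/(Q+N)$ and $s=\sqrt{S/N}$, and let $a>1$ solve
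$$Qa^2(a-1)(1+s)=N. \tag{1}$$

(i) If $Q(2-s)^2(1-s^2)\le N$, then linear control is optimal for every $d$:
$$P_d(S)=P_{d,\mathsf f}(S)=\Big(\sqrt Q-s\sqrt{N/(1-s^2)}\Big)^2 .$$

(ii) Otherwise, let $\Lambda=\dfrac{2N}{a(1+s)}$. Then $P_\infty(S)=P_{\infty,\mathsf f}(S)=Q(a-1)^2+\Lambda-N$. As $d\to\infty$, each of $P_d(S)$ and $P_{d,\mathsf f}(S)$ equals
$$P_\infty(S)+\Lambda\,\frac{\ln d}{2d}+O\Big(\frac{\ln\ln d}{d}\Big). \tag{2}$$

**Remark II.4.** The new statement is (2). The value $P_\infty$ is the noncausal cost of [3]–[5], which we rederive because the proof needs the remainder terms. The boundary between (i) and (ii) is the curve of [2], whose parameter $q$ corresponds to $1-s$.

*Example.* For $Q=8$, $N=9$ and $S=0$, we have $a=3/2$. Linear control needs power $8$. With lookahead $d$, the minimum power is $5+(6+o(1))\frac{\ln d}{d}$, with or without feedback.

### B. Communication with Lookahead

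**Definition II.5.** Let the encoder of Definition II.1 also receive an independent, uniformly distributed message. Fix $P>0$. The capacity $C_d$ is the supremum of the rates at which the decoder can recover the message with vanishing error probability, subject to $\mathbb Ec_P\le P$. There is no estimation cost. With feedback, the capacity is denoted by $C_{d,\mathsf f}$.

By [9], [12], $C_\infty=C_{\infty,\mathsf f}=\frac12\ln(1+P/N)$.

**Theorem II.6.** For all $P,Q,N>0$, as $d\to\infty$,
$$C_d=C_\infty-\frac{\ln d}{2d}+O\Big(\frac{\ln\ln d}{d}\Big).$$

### C. Communication with Lookahead and Channel Feedback

**Theorem II.7.** For all $P,Q,N>0$, there is $K<\infty$ such that for all $d\ge1$,
$$e^{-Kd}\le C_\infty-C_{d,\mathsf f}\le K(1+P/N)^{-d}.$$

Theorems II.6 and II.7 give the following.

**Corollary II.8.** For all $P,Q,N>0$ and every sufficiently large finite $d$, we have $C_d<C_{d,\mathsf f}<C_\infty$.

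**Remark II.9.** In the control problem, the estimation cost forces the decoder to recover a linear combination of $X_0$ and $X_1$. In communication without feedback, a rate near capacity forces a similar recovery. A feedback code can avoid this requirement, which explains the exponential entry in the table. We do not determine the exact exponent in Theorem II.7, or the effect of feedback on the remainder in (2).

## Appendix A: Two Lemmas

Throughout, $K$ and $c$ denote large and small positive constants that may change from line to line. They never depend on $n$, $d$ or other dimensions. All random elements are standard Borel.

The first lemma is the main converse tool.

**Lemma A.1.** Fix $Q,N,D>0$ and $b\ge0$ with
$$1/D>1/Q+b^2/N. \tag{3}$$
Let $X\sim\mathcal N(0,Q\mathbb I_L)$, $Z\sim\mathcal N(0,N\mathbb I_m)$ and $\Omega$ be independent, and let
$$Y_i=\phi_i(X,\Omega,Y^{i-1})+Z_i,\qquad 1\le i\le m.$$
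Put $O=(\Omega,Y^m)$ and $\phi(x,O)=(\phi_i(x,\Omega,Y^{i-1}))_{i\le m}$. Let $G$ be a random element that determines $O$, let $\hat X$ be a function of $G$, and set
$$\kappa=\mathbb E\,\mathrm{KL}\big(P_{X|G}\,\big\|\,\mathcal N(\hat X,D\mathbb I)\big).$$
For a matrix $B$ of operator norm at most $b$, functions $\psi,\chi$, and $M\ge\max(1,\ln^2L)$, let
$$\epsilon=\mathbb P\big(\|\phi(X,O)-BX-\psi(G)\|^2+\|\chi(X,O)-\hat X\|^2>M\big).$$
Then, with $K$ depending only on $Q,N,D,b$,
$$\kappa\ge\tfrac{1-\epsilon}{2}\ln L-2\ln M-K .$$

*Proof.* We may assume that $L$ is large, $M\le L^{1/4}$ and $\kappa\le\ln L$, since the claim is otherwise trivial. Let $\Gamma$ be the law under which $G$ has its true distribution and $X\sim\mathcal N(\hat X,D\mathbb I)$ given $G$. We construct an event that is likely under $\mathbb P$ and unlikely under $\Gamma$.

*Step 1: the event.* Use the version $p(x|O)\propto\varphi_Q(x)\varphi_N(Y^m-\phi(x,O))$ of the conditional density. Let $\nu_O$ be the law of $\hat X$ given $O$, and define
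$$\gamma(x|O)=\int\varphi_D(x-h)\,\nu_O(dh),\qquad \gamma_M(x|O)=\int_{\|h-\chi(x,O)\|^2\le M}\varphi_D(x-h)\,\nu_O(dh).$$
Let $\mathcal E=\mathcal E(G)$ be the set of $x$ satisfying the following conditions.

- (E1) $\|\phi(x,O)-Bx-\psi(G)\|^2+\|\chi(x,O)-\hat X\|^2\le M$.
- (E2) $\|x\|^2\le2QL$ and $\big|\|x-\hat X\|^2-DL\big|\le M\sqrt L$.
- (E3) $p(x|G)\ge e^{-M}\varphi_D(x-\hat X)$.
- (E4) $e^{-M}\gamma(x|O)\le p(x|O)\le e^{2M}\gamma_M(x|O)$.

Under $\mathbb P$, condition (E3), the lower bound in (E4), and the first bound in (E2) each fail with probability at most $e^{-M}$.

The negative part of a log-likelihood ratio has mean at most $1$. Hence $p(X|G)\le e^M\varphi_D(X-\hat X)$ except with probability $(\kappa+1)/M$, and on this event $\mathbb P\le e^M\Gamma$. Under $\Gamma$, the second bound in (E2) fails with probability at most $2e^{-cM^2}$. The $\Gamma$-probability that (E1) holds and the upper bound in (E4) fails is at most
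$$\mathbb E\int\gamma_M(x|O)\,\mathbf 1\{\gamma_M(x|O)<e^{-2M}p(x|O)\}\,dx\le e^{-2M}.$$
Therefore
$$\mathbb P(X\in\mathcal E)\ge1-\epsilon-K/\ln L. \tag{4}$$

*Step 2: a small perturbation leaves $\mathcal E$.* Put $\theta_0=K_0M/L$ and $\theta_1=1/(M\sqrt L)$, with $K_0\ge1$ to be chosen. For $\theta\in[\theta_0,\theta_1]$, let $\delta\sim\mathcal N(0,\theta\mathbb I)$ be independent of everything, and put $X'=X+\delta$ and $\tau=\theta L$. We claim that
$$\mathbb P(X\in\mathcal E,\ X'\in\mathcal E)\le Ke^{-3M}. \tag{5}$$

Let $\zeta=\phi(X',O)-\phi(X,O)$. We bound from both sides the log-likelihood ratio
$$\mathcal L=\frac{\langle Z,\zeta\rangle}{N}-\frac{\|\zeta\|^2}{2N}=\ln\frac{p(X'|O)\,\varphi_Q(X)}{p(X|O)\,\varphi_Q(X')}.$$
We work on $\{X,X'\in\mathcal E\}$ and discard finitely many events of probability at most $Ke^{-3M}$. By chi-square concentration, we may assume $|\|\delta\|^2-\tau|\le K\sqrt{M\tau}$.

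Even with feedback, $\zeta_i$ is a function of $(X,\delta,\Omega,Z^{i-1})$. So $\exp(-\eta\langle Z,\zeta\rangle/N-\eta^2\|\zeta\|^2/2N)$ has mean one, where we take $\eta=\sqrt{M/\tau}\le1$. Condition (E1) gives $\|\zeta\|\le b\|\delta\|+2\sqrt M$. By Markov's inequality, we may therefore assume
$$\mathcal L\ge-\frac{(1+\eta)\|\zeta\|^2}{2N}-\frac{3M}{\eta}\ge-\frac{b^2\tau}{2N}-K\sqrt{M\tau}. \tag{6}$$

For the upper bound, write $\chi=\chi(X,O)$. By (E1), $\|\chi(X',O)-\chi\|\le2\sqrt M$. Expanding the Gaussian density gives
$$\frac{\gamma_M(X'|O)}{\gamma(X|O)}\le\Xi\,\exp\Big(-\frac{\langle\delta,X-\chi\rangle}{D}-\frac{\|\delta\|^2}{2D}\Big),$$
where
$$\Xi=\frac1{\gamma(X|O)}\int_{\|h-\chi\|^2\le9M}\varphi_D(X-h)\,e^{\langle\delta,h-\chi\rangle/D}\,\nu_O(dh).$$
Averaging over $\delta$ gives $\mathbb E\,\Xi\le e^{9\theta M/2D^2}\le K$, so we may assume $\Xi\le e^{3M}$.

The vector $v=X/Q-(X-\chi)/D$ is independent of $\delta$, and $\|v\|\le K\sqrt L$ when $X\in\mathcal E$. So we may also assume $\langle\delta,v\rangle\le K\sqrt{M\tau}$. Condition (E4) now yields
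$$\mathcal L\le-\frac\tau2\Big(\frac1D-\frac1Q\Big)+K\sqrt{M\tau}. \tag{7}$$
The constants in (6) and (7) do not depend on $K_0$, and $\tau\ge K_0M$. By (3), the two bounds are incompatible when $K_0$ is large. This proves (5).

*Step 3: $\mathcal E$ is small under $\Gamma$.* Let $q=\Gamma(X\in\mathcal E)$. Draw $(G,X)$ from $\Gamma$, and let $X^{(\theta)}$ be a standard Brownian motion started at $X$. Given $G$, it has density $\varphi_{D+\theta}(x-\hat X)$ at time $\theta$. For $x\in\mathcal E$ and $\theta\le\theta_1$, condition (E2) gives
$$\Big|\ln\frac{\varphi_{D+\theta}(x-\hat X)}{\varphi_D(x-\hat X)}\Big|\le K(\theta M\sqrt L+\theta^2L)\le K.$$
Thus the probability of $X^{(\theta)}\in\mathcal E$ lies between $cq$ and $Kq$. By the same bound, (E3) and (5), the probability of being in $\mathcal E$ at two given times of $[0,\theta_1]$ that are at least $\theta_0$ apart is at most $Ke^{-2M}$.

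Let $T$ be the time spent in $\mathcal E$ during $[0,\theta_1]$. Then
$$cq^2\theta_1^2\le(\mathbb ET)^2\le\mathbb ET^2\le K\big(q\theta_0\theta_1+e^{-2M}\theta_1^2\big).$$
Hence $q\le K(\theta_0/\theta_1+e^{-M})\le KM^2/\sqrt L$. Data processing gives $\kappa\ge\mathbb P(X\in\mathcal E)\ln(1/q)-\ln2$, and (4) completes the proof. ∎

The second lemma provides the schemes without feedback. It combines the dirty paper architecture of [3], [9] with a random spherical quantizer and a tree code decoded with Fano's metric [17].

**Lemma A.2.** Let $(a,b,\Delta)$ range over a compact subset of $\{a>b\ge0,\ 0<\Delta<Q\}$. Put $\sigma^2=a^2(Q-\Delta)+b^2\Delta$ and
$$\bar P=(a-1)^2(Q-\Delta)+(b-1)^2\Delta,\qquad \bar S=\frac{b^2\Delta N}{b^2\Delta+N},\qquad \bar R=\frac12\ln\frac{\Delta(\sigma^2+N)}{Q(b^2\Delta+N)}.$$
There is $K$ such that the following holds for all large $m=d+1$. If $0\le R\le\bar R-\frac{\ln m+K}{2m}$, then deterministic designs with lookahead $d$ and no feedback convey a message of rate $R$ reliably, with limiting power at most $\bar P+K/m$ and limiting estimation cost at most $\bar S$.

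*Proof. One block.* Let $X\sim\mathcal N(0,Q\mathbb I_m)$ and $r=\sqrt{1-\Delta/Q}$. Draw codewords independently and uniformly on the sphere of radius $r\sqrt{mQ}$. Let $V$ be the first one whose cosine with $X$ is at least $r$, and let $\mathsf k$ be its index. By symmetry, $V$ is uniform on the sphere.

The cosine of a uniform direction has density $c_m(1-u^2)^{(m-3)/2}$, with $c_m\asymp\sqrt m$. Integrating over $[r,r+1/m]$ shows that $\mathsf k$ is geometric with parameter at least $c(\Delta/Q)^{m/2}/\sqrt m$. Thus
$$H(\mathsf k)\le\tfrac m2\ln(Q/\Delta)+\tfrac12\ln m+O(1).$$

The excess of the accepted cosine over $r$ is independent of $X$. It is stochastically dominated by an exponential variable of mean $1/((m-3)r)$. Hence $\langle X,V\rangle$ has mean $m(Q-\Delta)+O(1)$ and variance $O(m)$. Set
$$X_1=aV+b'(X-V),\qquad b'=b\sqrt{m\Delta/\mathbb E\|X-V\|^2}=b+O(1/m).$$
The power per stage is $\bar P+O(1/m)$. With $Y=X_1+Z$, the estimator $aV+(\bar S/N)(Y-aV)$ has cost $\bar S$ per stage.

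The vector $X_1$ is rotation invariant, and $\|X_1\|^2$ has mean $m\sigma^2+O(1)$ and variance $O(m)$. It can therefore be coupled to $\mathcal N(0,\sigma^2\mathbb I)$ with mean squared distance $O(1)$. By convexity, $\mathrm{KL}(P_Y\|\mathcal N(0,(\sigma^2+N)\mathbb I))=O(1)$. Also $h(Y|V)\le\frac m2\ln2\pi e(b^2\Delta+N)$. Consequently
$$I(V;Y)-H(\mathsf k)\ge m\bar R-\tfrac12\ln m-O(1).$$
For $K$ large, the integer $\mathsf m=\lceil e^{mR}\rceil+1$ thus satisfies $\ln\mathsf m<I(V;Y)-H(\mathsf k)$.

*Many blocks.* A label is a pair $\ell=(u,k)$ with $u\in\{1,\dots,\mathsf m\}$ and $k\ge1$. Give it weight $\pi(\ell)=\mathbb P(\mathsf k=k)/\mathsf m$. Attach an independent spherical codeword $v(\ell^j)$ to every finite sequence of labels.

In block $j\le J$, the encoder reads its next message symbol $u$ and quantizes as above with the list $v(\ell^{j-1},(u,k))$, $k\ge1$. This uses lookahead $m-1$, and the resulting blocks are i.i.d.

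Let $\imath$ be the information density of $(V,Y)$, and let $\mathbf Y_i$ be the output in block $i$. The decoder selects a path such that
$$\ln\pi(\ell_j)+\sum_{i=j+1}^J\big[\imath(v(\ell^i);\mathbf Y_i)+\ln\pi(\ell_i)\big]\ge2\ln J\quad\text{for all }j\le J-\sqrt J .$$
On the true path, the summands have positive mean. By the strong law, applied backwards from $J$, this path passes with probability tending to one.

On a path that first deviates at $j$, the codewords at depths beyond $j$ are independent of the outputs. The exponentials of the $j$th scores of all such paths therefore have total mean at most one. So the probability that some path deviating by depth $J-\sqrt J$ passes is at most $1/J$.

Use dummy message symbols in the last $\lceil\sqrt J\rceil$ blocks. Since the codewords are bounded, these blocks and the decoding errors add $o(1)$ to the costs. The empirical costs converge in $L^1$ and the error probability vanishes, so a deterministic tree can be fixed for each $J$. Any leftover stages use zero controls. ∎

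## Appendix B: Proof of Theorem II.3

Put $a_0=\sqrt{N/(Q(1-s^2))}$. By (1), $a_0^2/a^2=(a-1)/(1-s)$. Hence case (i) is equivalent to $a\ge2-s$, and also to $a\le a_0$. The convex function
$$\Pi(x)=Q(x-1)^2+\frac{2N}{x(1+s)}-N,\qquad x>0,$$
is minimized at $a$. Moreover, $\Pi(a_0)=Q(1-sa_0)^2$ and $sa_0<1$.

*Converse.* Take a sequence of designs with feedback and bounded power $P'=\mathbb Ec_P$, such that $S'=\mathbb Ec_S\le S+o(1)$. Write $\overline{\mathbb E}$ for expectation averaged over the stages.

*Step 1: an identity for the costs.* In this step, $a$ may be any number in a fixed compact subset of $(0,\infty)$. Define $b=as$, $D=N/a^2$, $\Sigma=a^2Q$ and
$$\hat X_t=\frac{U_{2,t}+sY_t}{a(1+s)},\qquad E_t=X_{1,t}-bX_{0,t}+sY_t-a\hat X_t .$$
With $\tilde X=X_0-\hat X$ and $\tilde U=X_1-U_2$, we have $E=\tilde U-b\tilde X$. Expanding squares gives
$$U_1^2=a\Big(X_0-\frac{X_1}a\Big)^2+\frac{a-1}aX_1^2-(a-1)X_0^2, \tag{8}$$
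and, for $s>0$,
$$a\Big(\tilde X-\frac{\tilde U}{a(1+s)}\Big)^2+\frac{\tilde U^2}{sa(1+s)^2}=\frac{a\tilde X^2}{1+s}+\frac{E^2}{sa(1+s)}. \tag{9}$$
The first bracket in (9) equals $X_0-X_1/a-sZ/(a(1+s))$, and $Z_t$ is independent of $(X_{0,t},X_{1,t})$. Averaging (8) and (9), and using $S'\le s^2N+o(1)$, we get
$$P'+o(1)\ge\Pi(a)+\frac a{1+s}\big(\overline{\mathbb E}\tilde X^2-D\big)+\frac{a-1}a\big(\overline{\mathbb E}Y^2-\Sigma\big)+\frac{\overline{\mathbb E}E^2}{2a}. \tag{10}$$
For $s=0$, this follows directly from (8), because $X_0-X_1/a=\tilde X-E/a$ and $\overline{\mathbb E}E^2=S'=o(1)$.

Given $\omega$, the density of $(X_0^n,Y^n)$ is $\varphi_Q(x_0^n)\varphi_N(y^n-x_1^n)$. Compute its divergence from $\varphi_\Sigma(y^n)\varphi_D(x_0^n-\hat x^n)$. Since $D\Sigma=QN$, the chain rule gives
$$\frac{\overline{\mathbb E}\tilde X^2}{2D}+\frac{\overline{\mathbb E}Y^2}{2\Sigma}-1\ge\frac{\kappa_{\rm tot}}n\ge0, \tag{11}$$
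where $\kappa_{\rm tot}=\mathbb E\,\mathrm{KL}\big(P_{X_0^n|\omega,Y^n}\|\mathcal N(\hat X^n,D\mathbb I)\big)$.

*Step 2: case (i).* Apply (10) and (11) with the value $\bar a=(\overline{\mathbb E}Y^2/Q)^{1/2}$. They give $P'+o(1)\ge\Pi(\bar a)$, which is at least $\Pi(a_0)$ if $\bar a\ge a_0$. If $\bar a<a_0$, then $\overline{\mathbb E}X_1^2<s^2a_0^2Q$, and the triangle inequality gives $P'\ge Q(1-sa_0)^2$.

*Step 3: case (ii).* Now let $a$ solve (1). Then $a<2$, $\frac a{1+s}=\frac\Lambda{2D}$ and $\frac{a-1}a=\frac\Lambda{2\Sigma}$. Thus
$$P'+o(1)\ge\Pi(a)+\Lambda\,\kappa_{\rm tot}/n+\tfrac14\overline{\mathbb E}E^2. \tag{12}$$
This settles the converse for $d=\infty$. Condition (3) holds because $a>a_0$.

For finite $d$, put
$$L=\lfloor d/\ln^3d\rfloor,\qquad M=\ln^2d,\qquad J=\lfloor n/(d+L)\rfloor .$$
Let $I_1,\dots,I_J$ be consecutive intervals of length $d+L$, and let the window $A_j$ consist of the last $L$ stages of $I_j$. Let $\Omega_j$ consist of $\omega$, the outputs before $I_j$, and all states outside $A_j\cup\dots\cup A_J$.

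The lookahead constraint has two consequences. The outputs before $I_j$ do not depend on $X_{0,A_j}$, so $\Omega_j$, $X_{0,A_j}$ and $Z_{I_j}$ are independent. Also, the inputs in $I_j$ do not depend on states in later windows.

We may therefore apply Lemma A.1 to $X=X_{0,A_j}$ and the outputs $Y_{I_j}$, with $\phi_t=X_{1,t}$ and $G=(\Omega_j,Y^n)$. Make the following choices.

- For $t\in A_j$, take $(Bx)_t=bx_t$, $\psi_t=a\hat X_t-sY_t$ and $\chi_t(x,O)=(\phi_t(x,O)-bx_t+sY_t)/a$.
- For $t\in I_j\setminus A_j$, take $(Bx)_t=0$ and $\psi_t=bX_{0,t}+a\hat X_t-sY_t$.

The two error vectors in the lemma are then $E_{I_j}$ and $E_{A_j}/a$. Markov's inequality gives $\sum_j\epsilon_j\le2n\overline{\mathbb E}E^2/M$, and the chain rule gives $\kappa_{\rm tot}\ge\sum_j\kappa_j$. Hence
$$\frac{\kappa_{\rm tot}}n\ge\frac Jn\Big(\tfrac12\ln L-2\ln M-K\Big)-\frac{\overline{\mathbb E}E^2}{\ln d}.$$
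For large $d$, the last term is absorbed by the last term of (12). Letting $n\to\infty$ gives the lower bound in (2). ∎

*Achievability.* In case (i), use $X_1=sa_0X_0$ with linear estimation.

In case (ii), take $b=as$ and $\Delta=N/(a^2-b^2)=Qa_0^2/a^2<Q$ in Lemma A.2. Then $\bar P=\Pi(a)$, $\bar S=S$ and $\bar R=0$. Increasing $a$ with $b$ and $\Delta$ fixed leaves $\bar S$ unchanged, and at the starting point
$$\frac{\partial\bar P}{\partial a}=2(a-1)(Q-\Delta),\qquad\frac{\partial\bar R}{\partial a}=\frac{Q-\Delta}{aQ}.$$
The ratio of these derivatives is $2Qa(a-1)=\Lambda$. Increase $a$ until $\bar R=(\ln m+K)/2m$. The lemma with $R=0$ then gives
$$P_d(S)\le\Pi(a)+\Lambda\frac{\ln d}{2d}+O(1/d).$$
Letting $d\to\infty$ also gives $P_\infty(S)\le\Pi(a)$. ∎

## Appendix C: Proof of Theorem II.6

In Appendices C and D, put
$$\alpha=\frac P{P+N},\quad b=1-\alpha,\quad\Sigma=P+Q+N,\quad D=\frac{Q(P+N)}\Sigma,\quad\Delta=\frac{PQ}{P+\alpha^2Q}.$$
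Then $1/D=1/\Delta+b^2/N$ and $\Delta<Q$, so (3) holds. Let $W$ consist of the message and $\omega$. Define $\hat X_t=QY_t/\Sigma$ and $H_t=X_{1,t}-bX_{0,t}$.

*Converse. Step 1: decomposing the rate loss.* This step also holds with feedback. We have
$$\varphi_\Sigma(y)\varphi_D(x-Qy/\Sigma)=\varphi_Q(x)\varphi_{P+N}(y-x).$$
By the right-hand form and the power constraint, the mean divergence of $P_{X_0^nY^n|W}$ from the product of these densities is at most $nC_\infty$. The left-hand form then gives
$$nC_\infty-I(W;Y^n)\ge\kappa_{\rm tot}+\sum_t\rho'_t, \tag{13}$$
where
$$\kappa_{\rm tot}=\mathbb E\,\mathrm{KL}\big(P_{X_0^n|W,Y^n}\|\mathcal N(\hat X^n,D\mathbb I)\big),\qquad\rho'_t=\mathrm{KL}\big(P_{Y_t}\|\mathcal N(0,\Sigma)\big).$$

Fix a total order $\prec$ on the stages. It is arbitrary without feedback, and is the natural order with feedback. As in the Gel'fand–Pinsker converse [18], let
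$$T_t=\big(W,(Y_i)_{i\prec t},(X_{0,i})_{i\succ t}\big).$$
In both cases, $Z_t$ is independent of $(T_t,X_{0,t},X_{1,t})$. Define
$$\lambda_t(y)=\ln\frac{p(X_{0,t}|T_t)\,\varphi_N(y-X_{1,t})}{p_{Y_t|T_t}(y|T_t)\,\varphi_D(X_{0,t}-Qy/\Sigma)},\qquad\rho_t=\mathbb E\lambda_t(Y_t).$$
Integrating over $Z_t$ and then over $X_{0,t}$ gives $\mathbb Ee^{-\lambda_t(Y_t)}\le1$. Also $u+e^{-u}-1\ge e^{-1}\min(1,u^2)$. The product of the ratios $p(X_{0,t}|T_t)/p(Y_t|T_t)$ telescopes to $p(X_0^n)/p(Y^n|W)$. Therefore
$$\mathbb E\min\{1,\lambda_t(Y_t)^2\}\le e\rho_t,\qquad\sum_t\rho_t=\kappa_{\rm tot}. \tag{14}$$

The function $\lambda_t(y)$ is the sum of $yH_t/N$, a term free of $y$, and a function of $(T_t,y)$. So there is a function $v_t$ such that, for $y\ne y'$,
$$H_t-v_t(T_t,y,y')=N\,\frac{\lambda_t(y')-\lambda_t(y)}{y'-y}. \tag{15}$$

*Step 2: recovering $H_t$.* Assume now that there is no feedback. Take $y=Y_t$ and $y'=Y_t+h$ in (15), with $h=(\ln d)^{-1/2}$. The density ratio of $Z_t+h$ to $Z_t$ is at most $K$ on $(-\infty,3\sqrt{N\ln d}]$. For large $d$, the variable $Z_t+h$ leaves this interval with probability at most $d^{-2}$. By (14),
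$$\mathbb E\min\{1,(H_t-v_t(T_t,Y_t,Y_t+h))^2\}\le K(\rho_t+d^{-2})\ln d. \tag{16}$$

For a set $F$ of stages, let
$$e_t(F)=\inf_v\mathbb E\min\{1,(H_t-v(W,Y^n,X_{0,F}))^2\}.$$
Give the stages independent uniform marks in $[0,1]$, and order them by their marks. Let $F$ be the set of stages with mark above $1/2$.

If $t\in F$, then $\{i:i\succ t\}\subseteq F\setminus\{t\}$, so (16) bounds $e_t(F\setminus\{t\})$. The event $t\in F$ has probability $1/2$ and is independent of $F\setminus\{t\}$. Since $e_t(F)\le e_t(F\setminus\{t\})$, averaging and using (14) gives
$$\sum_t\mathbb E_F\,e_t(F)\le K(\kappa_{\rm tot}+nd^{-2})\ln d. \tag{17}$$

*Step 3: windows.* Use $L$, $M$ and the intervals of Appendix B, shifted by an independent uniform offset modulo $d+L$. There are $J\ge n/(d+L)-2$ complete intervals. Each stage lies in a window with probability at most $\ln^{-3}d$.

Fix $F$ and the offset, and put $A_j'=A_j\setminus F$. Let $\Omega_j$ consist of $W$ and the states outside $A_j'\cup\dots\cup A_J'$. Apply Lemma A.1 to $X_{0,A'_j}$ and the outputs $Y_{A'_j}$, with $G=(\Omega_j,Y^n)$, $B=b\mathbb I$ and $\chi=\hat X_{A_j'}$.

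Since $G$ contains $X_{0,F}$, we can choose $\psi$ so that $\epsilon_j\le\sum_{t\in A_j}e_t(F)$, up to an arbitrarily small error. The size $|A_j'|$ is binomial, so $\mathbb E\ln\max(1,|A_j'|)\ge\ln L-K$. Sum over $j$ by the chain rule, average over $F$ and the offset, and use (17):
$$\kappa_{\rm tot}\ge\Big(\frac n{d+L}-2\Big)\Big(\tfrac12\ln L-2\ln M-K\Big)-\frac{K(\kappa_{\rm tot}+nd^{-2})}{\ln d}.$$
Thus $\liminf_n\kappa_{\rm tot}/n\ge(\ln d-K\ln\ln d)/2d$. Inequality (13) and Fano's inequality complete the converse. ∎

*Achievability.* In Lemma A.2, take $b$ and $\Delta$ as above and $a=1+P/(\alpha Q)$. These are Costa's parameters, and they give $\bar P=P$, $\sigma^2=P+Q$ and $\bar R=C_\infty$. Replacing $P$ by $P-2K/m$ meets the power constraint and gives $C_d\ge C_\infty-\frac{\ln d}{2d}-O(1/d)$. ∎

## Appendix D: Proof of Theorem II.7

*Converse.* Use (13)–(15) with the natural order, and put $\varrho_t=\rho_t+\rho_t'$. Write $\|\cdot\|_1$ for the total variation norm.

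Let $g=b\Delta/N$, and let $\mathsf G_v$ be the law of $(x,y)$ under which
$$x\sim\mathcal N(gv,\Delta),\qquad y\,|\,x\sim\mathcal N(v+bx,N).$$
For every $v$, the law of $x$ given $y$ under $\mathsf G_v$ is $\mathcal N(Qy/\Sigma,D)$.

*Step 1: each stage is nearly Gaussian.* We show that there is a function $V_t$ of $T_t$ with
$$\eta_t:=\|P_{T_tX_{0,t}Y_t}-P_{T_t}\mathsf G_{V_t}\|_1\le K\varrho^c, \tag{18}$$
for any given $\varrho\in(0,1/2)$ with $\varrho\ge\varrho_t$.

Drop the index $t$, and let $r^2=\frac N2\ln(1/\varrho)$. By Pinsker's inequality,
$$\mathbb P(|X_1|>r)\le2\,\mathbb P(|Y|>r)\le K\varrho^c.$$
For $|x_1|\le r$ and $y\in[0,3]$, we have $\varphi_N(y-x_1)\ge c\sqrt\varrho$. So (14) gives
$$\int_0^3\mathbb E\min\{1,\lambda(y)^2\}\,dy\le K\varrho^c.$$
Choose $y\in[0,1]$ and $y'\in[2,3]$ at which the integrand obeys the same bound. By (15), $V=v(T,y,y')$ satisfies $\mathbb E\min\{1,|H-V|\}\le K\varrho^c$.

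It follows that $P_{TX_0Y}$ is within $K\varrho^c$ of the law obtained from $P_{TX_0}$ by drawing $y\sim\mathcal N(V+bx,N)$. It is also within $K\sqrt\varrho$ of the law obtained from $P_{TY}$ by drawing $x\sim\mathcal N(Qy/\Sigma,D)$. The latter follows from Pinsker's inequality and
$$\rho=I(X_1;Y|T,X_0)+\mathbb E\,\mathrm{KL}\big(P_{X_0|T,Y}\|\mathcal N(QY/\Sigma,D)\big).$$

Hence one step of the Markov chain $x\to y\to x'$ formed by these two kernels, with $T$ fixed, moves $P_{TX_0}$ by at most $K\varrho^c$. By contraction, $j$ steps move it by at most $Kj\varrho^c$.

This chain is a Gaussian autoregression with coefficient $bQ/\Sigma<1$ and stationary law $\mathcal N(gV,\Delta)$. After $j$ steps from $x$, its distance from stationarity is at most $K(bQ/\Sigma)^j(1+|x-gV|)$. Moreover, $|X_0|+|V|\le Kr$ outside an event of probability $K\varrho^c$. Taking $j=\lceil\ln(1/\varrho)\rceil$ proves (18), with a smaller $c$.

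*Step 2: dependence on the future grows at most geometrically.* Fix $k$ with $d\le k<n$. Let $\xi=(X_{0,i})_{i>k}$, and let $\xi'$ be an independent copy. For $t\le k+1$, let $\mu_t^\xi$ be the conditional law of $(W,Y^{t-1},(X_{0,i})_{t\le i\le k})$ given $\xi$, and put
$$h_t=\mathbb E\|\mu_t^\xi-\mu_t^{\xi'}\|_1 .$$
The lookahead constraint gives $h_{k-d+1}=0$.

The marginals $\mathsf G^x_v$ and $\mathsf G^y_v$ are Gaussian with fixed variances, and their means are nonzero multiples of $v$. So for weights $p,p'\ge0$, both $\|p\mathsf G_v^x-p'\mathsf G^x_{v'}\|_1$ and $\|p\mathsf G_v^y-p'\mathsf G^y_{v'}\|_1$ are within constant factors of
$$|p-p'|+\min(p,p')\min(1,|v-v'|).$$
Take $p,p'$ to be the conditional densities of $(W,Y^{t-1},(X_{0,i})_{t<i\le k})$ given $\xi$ and $\xi'$. Take $v,v'$ to be the corresponding values of $V_t$, and integrate. By (18), the two integrated norms are within $2\eta_t$ of $h_t$ and $h_{t+1}$, respectively. Thus
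$$h_{t+1}\le K(h_t+\eta_t),\qquad t\le k. \tag{19}$$

*Step 3: conclusion.* The law of $(T_{k+1},X_{0,k+1})$ is within $2h_{k+1}$ of $P_{T_{k+1}}\otimes\mathcal N(0,Q)$. It is also within $\eta_{k+1}$ of $P_{T_{k+1}}\mathcal N(gV_{k+1},\Delta)$. Since $\Delta<Q$, these two laws are at distance at least a constant $c_0>0$.

Suppose that $\varrho_t\le\varrho<1/2$ for $k-d+1\le t\le k+1$. Then (18) and (19) give
$$c_0\le2h_{k+1}+\eta_{k+1}\le K^{d+1}\varrho^c .$$
So among any $d+1$ consecutive stages, one has $\varrho_t\ge e^{-Kd}$. By (13), (14) and Fano's inequality, $C_\infty-C_{d,\mathsf f}\ge e^{-Kd}/(d+1)$. Enlarging $K$ gives the lower bound. ∎

*Achievability.* We use a finite-lookahead form of the Schalkwijk–Kailath scheme [19] with the interference precancellation of [12], [20].

Fix $\beta>1$ and put $\upsilon=\beta-1/\beta$. Represent the message by one of $\lceil e^{nR}\rceil$ equally spaced points $\Theta_1\in[-1,1]$. With $X_{0,t}=0$ for $t>n$, set
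$$U_{1,t}=\Theta_t-\upsilon\sum_{j=0}^d\beta^{-j-1}X_{0,t+j},\qquad\Theta_{t+1}=\beta\Theta_t-\upsilon Y_t .$$
Substitution gives
$$U_{1,t+1}=\beta^{-1}U_{1,t}-\upsilon\big(Z_t+\beta^{-d-1}X_{0,t+d+1}\big).$$
The last bracket is independent of $U_{1,t}$. The average power therefore tends to
$$(\beta^2-1)\big(N+Q\beta^{-2d-2}\big), \tag{20}$$
and $\mathbb E\Theta_t^2$ stays bounded.

The decoder computes $\upsilon\sum_{t\le n}\beta^{-t}Y_t=\Theta_1-\beta^{-n}\Theta_{n+1}$ and picks the nearest message point. By Chebyshev's inequality, the error probability vanishes for every $R<\ln\beta$.

For large $d$, the choice $\beta^2=1+\frac PN-\frac{3Q}N(1+\frac PN)^{-d}$ makes (20) smaller than $P$. This proves the upper bound, after enlarging $K$ to cover the remaining values of $d$. ∎
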